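\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\title{Uniform Orthogonality Forces a Manifold: Geodesic Treatment Effects in Doubling Spaces with Extendable Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
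\begin{document}
\maketitle

\begin{abstract}
Geodesic causal forests remove first-order nuisance error by a correction that is computed from Fr\'echet means and does not refer to any smooth structure. We determine where this correction, or any other method, can succeed uniformly over the outcome laws on a small ball. The outcome space is complete and geodesic, and near a reference point it is doubling and has extendable geodesics; no curvature bound or differentiability is assumed. In a randomized experiment whose conditional outcome laws are fitted to total variation accuracy $r$ and are otherwise unrestricted, let $\rho(r)$ be the smallest constant effect that can be distinguished from no effect in large samples. If $\rho(r)=o(r)$, the space is a topological manifold near the reference point. For $0<\alpha\le1$, $\rho(r)=O(r^{1+\alpha})$ holds if and only if it is locally a Riemannian manifold with uniformly $C^{2,\alpha}$ squared distances, and the forest's correction then has bias of this order. The order $o(r^2)$ characterizes local flatness. A related conclusion holds for restricted models in any compact, finite-dimensional metric space: if the correction converges locally uniformly on an open set of laws with unique means, then near each law in a dense open subset the means are confined to a $C^2$ manifold.
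\end{abstract}
\noindent\textbf{Keywords:} Fr\'echet mean; influence function; metric statistics; orthogonal learning; Riemannian manifold; structure-agnostic lower bound.

\section{Introduction}\label{sec:intro}
Estimators of heterogeneous treatment effects start from fitted outcome regressions, which are often much less accurate than the desired effect estimate. Orthogonal learners resolve this mismatch by making the nuisance error enter only at higher order \citep{chernozhukov2018,foster2023,kennedy2023}. For Euclidean outcomes in a randomized experiment, the doubly robust correction removes the resulting bias entirely.

When the outcome is a random object in a metric space $(\M,d)$, the effect is the geodesic between the Fr\'echet means of the two potential outcomes \citep{kurisu2024}, and there is no residual with which to correct it. The geodesic causal forest of \citet{zhou2026} corrects the squared-distance loss instead. It contaminates the fitted law with an observed outcome and records how the loss changes, as in numerical differentiation of statistical functionals \citep{carone2019}. This construction makes sense in any metric space with unique means. Its guarantee, however, rests on an assumed second-order expansion of the loss, which is verified separately for Hilbert spaces, for certain smooth manifolds, and for open books under a margin condition. This leaves open a basic question: in which outcome spaces is orthogonal learning possible at all?

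Existing results start from a given geometry. Fr\'echet means have linear expansions on smooth manifolds \citep{bhattacharya2005}, whereas their response to a perturbation can be nonlinear on open books and other stratified spaces \citep{hotz2013,mattingly2023}; \citet{huckemann2026} study their uniqueness and nonuniqueness. Converse results in statistics show that regular estimation requires a differentiable functional \citep{vaart1991,hirano2012}, and structure-agnostic lower bounds show that second-order remainders cannot be improved for particular functionals \citep{balakrishnan2023,jin2024}. They do not restrict the sample space. In metric geometry, spaces with extendable geodesics \citep{busemann1955} are known to be manifolds under curvature bounds \citep{berestovskii1993,berestovskii2002} or differentiability of the distance \citep{pogorelov1998}, in some cases together with an axiom that geodesics do not branch. To our knowledge, no earlier theorem derives a manifold structure from the existence of a statistical procedure.

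We prove such a theorem. Its hypothesis is only that some test can detect a constant treatment effect that is of smaller order than the nuisance error. Two difficulties arise. First, this hypothesis supplies no derivative, linear structure, or curvature bound. We show that it forces the mean of a mixture to lie near the midpoint of the means. At small scales, this property yields the parallelogram law for a space of limiting distance functions, and hence Euclidean tangent cones. Second, the squared distance must be shown to be one derivative smoother than the mean. We obtain this gain by Legendre duality: the gradient of a squared distance equals the change in mixing weights needed to hold the mean fixed.

Our contributions are as follows. The first three concern a complete geodesic space near a point at which it is locally compact and has extendable geodesics, and they allow all outcome laws on a small ball.
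\begin{itemize}
\item If the space is locally doubling and any method removes the first-order nuisance error, it is locally a topological manifold. At a point with no Euclidean tangent cone, every method has first-order error (Theorem~\ref{thm:first}).
\item The contamination correction converges uniformly if and only if the space is locally Riemannian with $C^2$ squared distances. Smooth dependence of the loss on the mixing weights then characterizes $C^\infty$ Riemannian manifolds (Theorem~\ref{thm:calculus}). Finite dimension is a conclusion here.
\item In a locally doubling space, for $0<\alpha\le1$, some method attains nuisance error of order $r^{1+\alpha}$ if and only if the space is locally Riemannian with uniformly $C^{2,\alpha}$ squared distances. In that case, the correction of \citet{zhou2026} attains it. An order smaller than $r^2$ is attainable only in flat space (Theorems~\ref{thm:rates} and~\ref{thm:flat}).
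\item In any compact metric space of finite dimension, locally uniform convergence of the correction on an open set of laws with unique means confines the means to a $C^2$ manifold, near every law outside a nowhere dense set (Theorem~\ref{thm:hidden}).
\end{itemize}

\section{Random objects and motivating examples}\label{sec:objects}
Let $(\M,d)$ be a metric space with more than one point and a reference point $o$. We write $\ell_y(u)=d^2(u,y)/2$, and $B(u,s)$ for a closed ball. A Fr\'echet mean of a law $P$ minimizes $F_P(u)=\int\ell_y(u)\,dP(y)$ over $\M$, and is denoted by $m(P)$ when it is unique. A constant-speed shortest path from $u$ to $v$ is written $\gamma_{u,v}:[0,1]\to\M$. Laws carry the weak topology, and $\norm{P-Q}$ is the total mass of $|P-Q|$.

\begin{assumption}\label{ass:extend}
The space $\M$ is complete and geodesic. For some $R_0>0$, the ball $B(o,R_0)$ is compact, and for any distinct $u,v$ in it there is $y\ne v$ with $d(u,y)=d(u,v)+d(v,y)$.
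\end{assumption}

\begin{assumption}\label{ass:doubling}
For some $N_0$, every ball with center in $B(o,R_0)$ and radius $s\le R_0$ can be covered by $N_0$ balls of radius $s/2$.
\end{assumption}

Assumption~\ref{ass:extend} contains the prolongation axiom of \citet{busemann1955} and excludes boundary points near $o$. It allows geodesics to branch and to be nonunique. Assumption~\ref{ass:doubling} amounts to the local entropy condition of \citet[Assumption~5.3]{zhou2026}, imposed uniformly near $o$. We always take $0<R\le R_0/2$, so that laws on $B(o,R)$ have Fr\'echet means, all of which lie in $B(o,2R)$. A tangent cone at $o$ is a pointed Gromov--Hausdorff limit of $(\M,d/t_j,o)$ for some $t_j\to0$.

\subsection{Motivating example: An effect created by averaging}\label{subsec:tripod}
Join three half-lines at $o$, and mark the point at distance $R$ on each. Let $P_s$ give mass $1/2+s$ to the first marked point and divide the remainder equally between the other two. Its mean is $o$ if $s\le0$, and it lies on the first half-line at distance $2Rs$ from $o$ if $s>0$.

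Suppose that the untreated and treated laws are $(P_{-2s},P_0)$ for half of the population and $(P_{2s},P_{2s})$ for the other half. The conditional effect is zero for everyone. The averaged laws, however, are $(P_0,P_s)$, whose means are $2Rs$ apart. If the two halves are finely interleaved in the covariate space, the data cannot distinguish this population from a homogeneous one with an effect of size $2Rs$. The averaged laws are within $O(s)$ of the true ones, so a nuisance error of order $s$ produces an unavoidable error of the same order. Our results show that some version of this phenomenon occurs, at arbitrarily small nuisance errors, whenever a space satisfying Assumptions~\ref{ass:extend} and~\ref{ass:doubling} is not a manifold near $o$.

\subsection{Examples of outcome spaces}
The following spaces satisfy both assumptions at the indicated points.

\begin{example}[Covariance matrices and compositions]\label{ex:smooth}
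Positive-definite matrices with the affine-invariant metric form a smooth Riemannian manifold. So do square-root compositions near any point with positive shares.
\end{example}

\begin{example}[Trees and open books]\label{ex:trees}
Open books \citep{hotz2013} and the tree space of \citet{billera2001}, recording interior edge lengths, are Hadamard spaces. Their tangent cones are not Euclidean on the spine or at a nonbinary tree. The same holds at the tip of a flat cone of angle greater than $2\pi$, although this cone is a topological manifold.
\end{example}

\begin{example}[Normed spaces]\label{ex:norm}
A finite-dimensional normed space is its own tangent cone at every point. It is Euclidean only if the norm comes from an inner product.
\end{example}

\section{Geodesic treatment effects under nuisance error}\label{sec:setup}
\subsection{Causal target and detection limit}
We observe $n$ independent copies of $O=(X,A,Y)$. The covariate $X$ is uniform on $[0,1]$, and the treatment $A$ is assigned by an independent fair coin. Given $A=a$ and $X=x$, the outcome has a law $P_a(\cdot\mid x)$ on $B(o,R)$ with a unique mean $m_a(x)$. The conditional geodesic treatment effect is the geodesic from $m_0(x)$ to $m_1(x)$.

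The analyst also has fitted kernels $\widetilde P_a(\cdot\mid x)$ on $B(o,R)$, which are held fixed. Following \citet{balakrishnan2023}, all that is known about the true laws is the accuracy of these fits:
\begin{equation}\label{eq:accuracy}\sup_{a,x}\norm{P_a(\cdot\mid x)-\widetilde P_a(\cdot\mid x)}\le r.\end{equation}
Among the kernels satisfying~\eqref{eq:accuracy}, consider the hypotheses
\[H_0:\ m_0(x)=m_1(x)\text{ for all }x,\qquad H_1(\delta):\ m_0\text{ and }m_1\text{ are constant and }d(m_0,m_1)\ge\delta.\]
We call $\delta>0$ detectable at accuracy $r$ if
\begin{equation}\label{eq:detect}\lim_{n\to\infty}\ \sup_{\widetilde P}\ \inf_{\phi}\Big\{\sup_{H_0}\mathrm E\,\phi+\sup_{H_1(\delta)}\mathrm E(1-\phi)\Big\}=0.\end{equation}
Here $\phi$ ranges over all tests, which may depend on $\widetilde P$ and $r$, and an empty supremum is zero. The \emph{detection limit} $\rho_R(r)$ is the infimum of the detectable $\delta$. It is nondecreasing in $r$ and $R$, and is at most $4R$.

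This quantity bounds the accuracy of effect estimation for every choice of geodesic transport. A transport aligns the pair of means to an effect $\theta(x)$ with $d\{o,\theta(x)\}=d\{m_0(x),m_1(x)\}$. The aligned effect is constant under both hypotheses; it equals $o$ under $H_0$ and is at least $\delta$ away from $o$ under $H_1(\delta)$. Hence no estimator can guarantee, with probability tending uniformly to one, an error bound smaller than $\rho_R(r)/2$, even when the effect is known to be homogeneous.

\subsection{The corrected loss}
For a candidate $z$, define the anchored loss and its contamination quotient by
\begin{equation}\label{eq:quotient}\T_z(P)=\ell_z\{m(P)\}-\ell_o\{m(P)\},\qquad q_z^\varepsilon(y;P)=\frac{\T_z\{(1-\varepsilon)P+\varepsilon\delta_y\}-\T_z(P)}{\varepsilon},\end{equation}
where $0<\varepsilon\le1$. The corrected loss for arm $a$ is
\begin{equation}\label{eq:corrected}\psi_{z,a}^\varepsilon(O)=\T_z\{\widetilde P_a(\cdot\mid X)\}+2\cdot\mathbf 1(A=a)\,q_z^\varepsilon\{Y;\widetilde P_a(\cdot\mid X)\}.\end{equation}
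If the untreated outcome is known to be $o$ and transport from $o$ to itself is the identity, $\psi^\varepsilon_{z,1}$ is exactly the loss used by the geodesic causal forest. At a covariate value with true law $P$ and fitted law $\widetilde P$, its conditional bias is
\begin{equation}\label{eq:bias}\beta_z^\varepsilon(P,\widetilde P)=\T_z(\widetilde P)+\int q_z^\varepsilon(y;\widetilde P)\,dP(y)-\T_z(P).\end{equation}

\section{Statistical theory}\label{sec:theory}
\subsection{Removing the first-order error}
The weakest goal of orthogonal learning is an error of smaller order than that of the nuisance fits. Even this goal constrains the topology of the outcome space.

\begin{theorem}\label{thm:first}
Suppose that Assumptions~\ref{ass:extend} and~\ref{ass:doubling} hold.
\begin{enumerate}
\item[(i)] If $\rho_R(r)=o(r)$ as $r\downarrow0$ for some $R$, then, for some $k$, a neighborhood of $o$ is homeomorphic to an open subset of $\R^k$, and every tangent cone at $o$ is isometric to $\R^k$.
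\item[(ii)] If no tangent cone at $o$ is Euclidean, then $\liminf_{r\downarrow0}\rho_R(r)/r>0$ for every $R$.
\end{enumerate}
\end{theorem}

In a Hadamard space, the mean is a contraction for the $1$-Wasserstein distance \citep[Theorem~6.3]{sturm2003}. Each fitted mean is then within $Rr$ of the true one, and comparing the fitted means gives $\rho_R(r)\le4Rr$. At the singular points in Example~\ref{ex:trees}, therefore, $\rho_R(r)\asymp r$, and no correction improves the worst-case order of the plug-in method. Part (ii) also applies at every point of a non-Euclidean space in Example~\ref{ex:norm}, however smooth its norm. Section~\ref{app:first} of the Supplement gives the proof.

\subsection{Convergence of the correction}
We next describe the spaces in which the quotient~\eqref{eq:quotient} has a uniform limit.

\begin{definition}\label{def:regular}
The space is \emph{$0$-regular} at $o$ if some neighborhood $U$ of $o$ can be identified homeomorphically with an open subset of $\R^k$ so that two conditions hold. Lengths of curves in $U$ are given by a $C^1$ Riemannian metric $g$, and the first two derivatives of $\ell_y(u)$ in $u$ exist and are jointly continuous in $(u,y)\in U\times U$. For $0<\alpha\le1$, the space is \emph{$\alpha$-regular} at $o$ if these coordinates can be chosen so that $g$ is $C^{1,\alpha}$ and the functions $\ell_y$, $y\in U$, are bounded in $C^{2,\alpha}(U)$.
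\end{definition}

\begin{theorem}\label{thm:calculus}
Under Assumption~\ref{ass:extend}, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $R$, laws on $B(o,R)$ have unique means, and $q_z^\varepsilon(y;P)$ converges as $\varepsilon\downarrow0$, uniformly over these laws and $y,z\in B(o,R)$.
\item[(ii)] The space is $0$-regular at $o$.
\end{enumerate}
When they hold, a neighborhood of $o$ is a $C^\infty$ Riemannian manifold if and only if, for some $R$, the loss $\T_z(\sum_iw_i\delta_{y_i})$ is a $C^\infty$ function of the positive probability weights $w_i$ for every $z\in B(o,R)$ and every finite set of atoms $y_i\in B(o,R)$.
\end{theorem}

Condition (i) requires no linearity of the limit and no rate of convergence. Nevertheless, it implies that the space has finite dimension and that its tangent spaces carry inner products. The proof in Section~\ref{app:calculus} of the Supplement reads these inner products off the correction at a point mass. Thus, when the correction converges uniformly, it computes a Riemannian influence function.

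\subsection{The order of the nuisance error}
Our main result identifies the geometry needed for each attainable order, without restricting the method.

\begin{theorem}\label{thm:rates}
Under Assumptions~\ref{ass:extend} and~\ref{ass:doubling}, the following are equivalent for each $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] For some $R$, $\rho_R(r)=O(r^{1+\alpha})$ as $r\downarrow0$.
\item[(ii)] The space is $\alpha$-regular at $o$.
\item[(iii)] For some $R$ and $C$, laws on $B(o,R)$ have unique means, and
\begin{equation}\label{eq:biasbound}|\beta_z^\varepsilon(P,\widetilde P)|\le C\big(\norm{P-\widetilde P}^{1+\alpha}+\varepsilon^\alpha\big)\end{equation}
for all such laws $P,\widetilde P$, all $z\in B(o,R)$, and all $0<\varepsilon\le1$.
\end{enumerate}
\end{theorem}

The implication from (i) to (iii) is an optimality property of the contamination correction: it attains every order $r^{1+\alpha}$ that any method attains, without being told the geometry. The case $\alpha=1$ is second-order orthogonality. It forces a $C^{1,1}$ Riemannian metric, whose curvature tensor is locally bounded. In particular, suppose that Assumption~5.1 of \citet{zhou2026} holds, in the setting following~\eqref{eq:corrected}, for all true and fitted laws and all candidates in a ball. Its moment condition at point masses bounds the error of the risk function by a multiple of $\norm{P-\widetilde P}$, so Proposition~5.2 there gives~\eqref{eq:biasbound} with $\alpha=1$. The space is then $1$-regular, whichever norm was chosen for the risk functions.

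\begin{theorem}\label{thm:flat}
Under Assumptions~\ref{ass:extend} and~\ref{ass:doubling}, $\rho_R(r)=o(r^2)$ for some $R$ if and only if a neighborhood of $o$ is isometric to an open subset of Euclidean space. In that case, the bias~\eqref{eq:bias} and $\rho_R$ vanish identically for small $R$. If the space is $1$-regular at $o$ and has no such neighborhood, then $\rho_R(r)\asymp r^2$ as $r\downarrow0$, for every sufficiently small $R$.
\end{theorem}

For the curved spaces in Example~\ref{ex:smooth}, a squared nuisance error is therefore unavoidable, even with a known propensity score. Sections~\ref{app:rates} and~\ref{app:flat} of the Supplement prove the two theorems.

\subsection{Models restricted by a margin}
\citet{zhou2026} verifies orthogonality on open books by imposing strict inequalities that keep each mean on one page or on the spine. Both are manifolds. The next result shows that, apart from a nowhere dense set of laws, this is the only way in which an open restriction on the model can make the correction converge. It does not require geodesics.

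\begin{theorem}\label{thm:hidden}
Let $\M$ be a compact metric space of finite covering dimension, and let $\mathcal U$ be a weakly open set of laws with unique means. Suppose that $q_z^\varepsilon(y;P)$ converges as $\varepsilon\downarrow0$, uniformly in $y,z\in\M$ and locally uniformly in $P\in\mathcal U$. Then every law in a dense open subset of $\mathcal U$ has a neighborhood $\mathcal V$ with the following properties. The means of all laws in $\mathcal V$ belong to one set $N\subset\M$ that is homeomorphic to an open subset of $\R^k$, for some $k\ge0$. In suitable coordinates on $N$, the first two derivatives of $\ell_y(u)$ in $u$ are jointly continuous on $N\times\M$, and $F_Q$ has a positive definite Hessian at $m(Q)$ for every $Q\in\mathcal V$.
\end{theorem}

The set $N$ plays the role of an active manifold in nonsmooth optimization \citep{lewis2002}. Here its existence is derived from the convergence of the correction (Section~\ref{app:hidden} of the Supplement).

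\section{Discussion}\label{sec:discussion}
A correction can be computed without a smooth structure and still depend on one. Among doubling spaces with extendable geodesics, a polynomial improvement on the nuisance error, uniformly over the outcome laws, is possible only on Riemannian manifolds. The attainable orders between one and two are determined by the smoothness of the squared distance. The contamination correction attains all of them, so its limitations at singular points are shared by every competing method.

The scope of these statements matters. The lower bounds allow nearly degenerate outcome laws and arbitrary dependence on the covariates, so they do not exclude gains from additional assumptions on either. Theorems~\ref{thm:first}--\ref{thm:flat} do not cover boundary points, such as compositions with zero shares, or spaces that are not locally compact. Finally, Theorem~\ref{thm:first}(i) gives only a necessary condition; an exact description of the spaces with $\rho_R(r)=o(r)$ remains open.

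\clearpage
\begin{center}\bfseries SUPPLEMENTARY MATERIAL\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\counterwithout{theorem}{section}\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\counterwithout{equation}{section}\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Geometric preliminaries}\label{app:prelim}
Write $B=B(o,R)$ and $\partial B=\{y:d(o,y)=R\}$. Constants $C$ may change from line to line and may depend on $R$. We use two elementary facts under Assumption~\ref{ass:extend}.

First, suppose that every law on $B$ has a unique mean. Compactness makes $m$ uniformly continuous on these laws. A mixture of laws with a common mean has that mean. The means of $(1-t)\delta_u+t\delta_v$ are the points at distance $t\,d(u,v)$ from $u$ and $(1-t)d(u,v)$ from $v$. Hence geodesics between points of $B$ are unique, and
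\begin{equation}\label{eq:twopoint}m\{(1-t)\delta_u+t\delta_v\}=\gamma_{u,v}(t).\end{equation}

Second, for distinct $u,v\in B$, there is $y\in\partial B$ with $d(u,y)=d(u,v)+d(v,y)$; we say that $y$ lies \emph{beyond $v$ from $u$}. Indeed, among the points of $B$ satisfying this identity, take one farthest from $u$. If it were not in $\partial B$, Assumption~\ref{ass:extend} would give a farther one. Applying this twice, any distinct $u,v\in B(o,R/2)$ lie on a geodesic of length at least $R$ with both endpoints in $\partial B$.

We also need a classical fact about second differences.

\begin{lemma}\label{lem:second}
Let $F$ be a continuous vector-valued function on a convex subset of Euclidean space with $|F(a)+F(b)-2F\{(a+b)/2\}|\le C|a-b|^{1+\alpha}$, where $0<\alpha\le1$. Along each segment $[a,a+h]$ in its domain, the one-sided derivative $\partial_hF(a)$ exists, and $|F(a+h)-F(a)-\partial_hF(a)|\le C'|h|^{1+\alpha}$. If $F$ is $C^1$ on an open ball, then $DF$ is $\alpha$-H\"older with constant $C'$ on the concentric ball of one third the radius. Here $C'$ depends only on $C$ and $\alpha$.
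\end{lemma}
\begin{proof}
The difference quotients over a segment $I$ and over either half differ by at most $C|I|^\alpha$. Summing a geometric series, the quotient over any dyadic subsegment is within $C'|I|^\alpha$ of that over $I$. By averaging and continuity, the same holds for every subsegment, which proves the first claim. For the second, take $|h|=|a-b|$, expand $F(a+h)$ about both $a$ and $b$, and expand $F(a)$ about $b$. This gives $|\{DF(a)-DF(b)\}h|\le C'|h|^{1+\alpha}$.
\end{proof}

\section{From tests to Euclidean tangent cones}\label{app:first}
\subsection{Means of mixtures}
The next lemma is the only place where a lower bound for tests is used. It hides a mixture in a fine partition of the covariate space, in the manner of \citet{robins1997}.

\begin{lemma}\label{lem:mid}
If $\rho_R(r)\to0$ as $r\downarrow0$, every law on $B(o,R/2)$ has a unique mean. If every law on $B$ has a unique mean, then any laws $P,Q$ on $B$ with means $u,v\in B(o,R/2)$ satisfy
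\begin{equation}\label{eq:mid}d\big[m\{(P+Q)/2\},\,\gamma_{u,v}(1/2)\big]\le\rho_R\{\norm{P-Q}+d(u,v)/R\}.\end{equation}
\end{lemma}
\begin{proof}
Suppose that a law $P$ on $B(o,R/2)$ has distinct means $u,v$, which lie in $B$. The laws $P_u=(1-\varepsilon)P+\varepsilon\delta_u$ and $P_v=(1-\varepsilon)P+\varepsilon\delta_v$ have the unique means $u$ and $v$. Take $P$ as the fit in both arms. For $2\varepsilon\le r$, the pair of arms $(P_u,P_u)$ belongs to $H_0$ and $(P_u,P_v)$ belongs to $H_1\{d(u,v)\}$. For each $n$, the two sampling laws become indistinguishable as $\varepsilon\downarrow0$. Thus $\rho_R(r)\ge d(u,v)$ for all $r>0$, proving the first claim.

For~\eqref{eq:mid}, we may assume that $u\ne v$. Put $r=\norm{P-Q}+d(u,v)/R$, and place $u,v$ on a geodesic of length at least $R$ with endpoints in $\partial B$. By~\eqref{eq:twopoint}, there are laws $P',Q'$ on these two endpoints with means $u,v$, with $\norm{P'-Q'}\le2d(u,v)/R$, and with $m\{(P'+Q')/2\}=\gamma_{u,v}(1/2)$. Take $(P+Q)/2$ and $(P'+Q')/2$ as the fits in the two arms, and let the alternative equal the fit. Its effect has the size on the left of~\eqref{eq:mid}.

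For the null, divide $[0,1]$ into $J$ equal intervals. Independently on each, let the arms be $(P,P')$ or $(Q,Q')$ with equal probability. Every realization belongs to $H_0$ and satisfies~\eqref{eq:accuracy}. Given covariates that fall in distinct intervals, the data have the same law under this random null as under the alternative. The two error probabilities of any test therefore sum to at least $1-n^2/J$. Letting $J\to\infty$ proves~\eqref{eq:mid}.
\end{proof}

Whenever $\rho_R(r)\to0$, we halve $R$ and assume that all laws on $B$ have unique means.

\subsection{Small-scale limits}
Let $x_j\in B(o,R/4)$ and $t_j\to0$. In the next lemma, limits are taken along a fixed nonprincipal ultrafilter, and $Z$ is the ultralimit of $(\M,d/t_j,x_j)$ \citep[Chapter~I.5]{bridson1999}. Its points are classes $[v_j]$ of sequences with $d(v_j,x_j)=O(t_j)$, its distance is $\lim d(v_j,v_j')/t_j$, and its base point is $0=[x_j]$. By Assumption~\ref{ass:doubling}, $Z$ is doubling with constant $N_0$ and is the pointed Gromov--Hausdorff limit along the ultrafilter. For a sequence $y=(y_j)$ in $B$, put
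\[|y|=\lim d(x_j,y_j),\qquad\lambda(y)=[\gamma_{x_j,y_j}(t_j)],\qquad b_y([v_j])=\lim\frac{\ell_{y_j}(v_j)-\ell_{y_j}(x_j)}{t_j}.\]
Equivalently, $b_y([v_j])=|y|\lim\{d(v_j,y_j)-d(x_j,y_j)\}/t_j$, so $b_y$ is $|y|$-Lipschitz and vanishes at $0$.

\begin{lemma}\label{lem:blowup}
Suppose that Assumptions~\ref{ass:extend} and~\ref{ass:doubling} hold, that laws on $B$ have unique means, and that $\rho_R(\Lambda t_j)=o(t_j)$ for every fixed $\Lambda$. Then $Z$ is a Euclidean space with origin $0$, and $b_y(\xi)=-\ip{\lambda(y)}\xi$. Moreover, for finitely many sequences $y^i$ in $B$ and weights $w_i\ge0$,
\begin{equation}\label{eq:linear}\Big[m\Big\{\delta_{x_j}+t_j\sum_iw_i(\delta_{y_j^i}-\delta_{x_j})\Big\}\Big]=\sum_iw_i\lambda(y^i).\end{equation}
\end{lemma}

The proof maps $Z$ into a space of functions on $Z$, a device used for affine functions by \citet{hitzelberger2007}. Here the functions are not known to be affine until the last step.

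\begin{proof}
For a formal nonnegative combination $f=\sum_iw_iy^i$, put $b_f=\sum_iw_ib_{y^i}$, and let $J(f)$ be the left side of~\eqref{eq:linear}. Comparing the Fr\'echet function at the mean with its value at $x_j$ shows that these points are $O(t_j)$ apart, so $J(f)\in Z$. Subtracting the value at $x_j$ and dividing by $t_j^2$ shows that $J(f)$ attains
\begin{equation}\label{eq:prox}W(f)=\min_{\xi\in Z}\{d^2(\xi,0)/2+b_f(\xi)\}.\end{equation}
In particular, $\nu(f):=d\{J(f),0\}\le2\Lip(b_f)$.

\emph{Step 1: $J$ maps segments to constant-speed geodesics.} Let $h(s)=J\{(1-s)f+sf'\}$ for $0\le s\le1$. The laws defining $h$ are affine in $s$ and differ by $O(t_j)$ in total variation. By~\eqref{eq:mid}, $h\{(s+s')/2\}$ is therefore a metric midpoint of $h(s)$ and $h(s')$. Consequently, $d\{h(s),h(s+2^ia)\}=2^id\{h(s),h(s+a)\}$ whenever the arguments lie in $[0,1]$. Any interval can be doubled repeatedly from one of its endpoints, within $[0,1]$, until its length is at least $1/4$. Since $h$ is bounded, it is Lipschitz. Repeated bisection gives $d\{h(s),h(s')\}=|s-s'|\,d\{h(0),h(1)\}$ for dyadic $s,s'$, and continuity gives it for all $s,s'$.

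\emph{Step 2: $\nu(f)=\Lip(b_f)$.} Write $\nu=\nu(f)$ and $p(s)=b_f\{J(sf)\}$. Step 1 gives $\nu(sf)=s\nu$, so minimality in~\eqref{eq:prox} gives $s^2\nu^2/2+sp(s)\le s'^2\nu^2/2+sp(s')$. Exchanging $s$ and $s'$, we obtain
\[-\frac{s'^2-s^2}{2s}\nu^2\le p(s')-p(s)\le-\frac{s'^2-s^2}{2s'}\nu^2,\qquad s,s'>0.\]
Hence $p'=-\nu^2$. Since $p(0+)=0$, we have $p(s)=-s\nu^2$ and $W(sf)=-s^2\nu^2/2$. Thus $d^2(\xi,0)/2+sb_f(\xi)\ge-s^2\nu^2/2$ for all $s>0$, and optimizing over $s$ yields $b_f(\xi)\ge-\nu\,d(\xi,0)$.

The same argument applies at any base point $\zeta=[v_j]$, since replacing $x_j$ by $v_j$ changes $b_f$ only by a constant. It gives a number $\nu_\zeta$ and a ray $h_\zeta$ from $\zeta$ with speed $\nu_\zeta$ such that
\[b_f\{h_\zeta(s)\}-b_f(\zeta)=-s\nu_\zeta^2,\qquad b_f(\xi)-b_f(\zeta)\ge-\nu_\zeta d(\xi,\zeta)\quad\text{for all }\xi.\]
Apply the inequality for another base point $\zeta'$ to $\xi=h_\zeta(s)$, and let $s\to\infty$. This gives $\nu_\zeta\le\nu_{\zeta'}$. Thus $\nu_\zeta$ does not depend on $\zeta$, and the display shows that it equals $\Lip(b_f)$.

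\emph{Step 3: the functions $b_f$ form a vector space $E$.} If $|y|=0$, then $b_y=0$. Otherwise, let $y_j'$ lie beyond $x_j$ from $y_j$, and put $f=y/|y|+y'/|y'|$. The triangle inequality gives $b_f\ge0$, so $J(f)=0$. By Step 2, $b_f=0$. Hence $-b_y$ is a nonnegative multiple of $b_{y'}$. We give $E$ the norm $\norm b=\Lip(b)$, so that $W(f)=-\norm{b_f}^2/2$.

\emph{Step 4: this norm comes from an inner product.} For combinations $f$ and $e$, the curve $s\mapsto J(f+se)$, $s\ge0$, is a constant-speed geodesic. Its distance from $0$ is $\norm{b_f+sb_e}$, so its speed is $\norm{b_e}$. By~\eqref{eq:prox}, the concave function $s\mapsto W(f+se)$ has the supergradient $b_e\{J(f+se)\}$, which is therefore $\norm{b_e}^2$-Lipschitz in $s$. It follows that
\begin{equation}\label{eq:envelope}\frac{d}{ds}\,\frac12\norm{b_f+sb_e}^2=-b_e\{J(f+se)\},\end{equation}
and that $\norm{b_f+2b_e}^2-2\norm{b_f+b_e}^2+\norm{b_f}^2\le2\norm{b_e}^2$. By Step 3, this says that
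\[\norm{a+b}^2+\norm{a-b}^2\le2\norm a^2+2\norm b^2,\qquad a,b\in E.\]
Replacing $(a,b)$ by $(a+b,a-b)$ gives the reverse inequality. The parallelogram law holds, so $E$ is an inner product space. Equation~\eqref{eq:envelope} at $s=0$ now reads $b\{J(f)\}=-\ip{b_f}b$ for every $b\in E$.

\emph{Step 5: $Z$ is isometric to $E$.} For $\xi=[v_j]\ne0$, let $y_j$ lie beyond $v_j$ from $x_j$. By~\eqref{eq:twopoint}, $\xi=J(sy)$ with $s=d(\xi,0)/|y|$, so $J$ is onto. For distinct $\xi=[v_j]$ and $\xi'=[v_j']$, taking $y_j$ beyond $v_j'$ from $v_j$ gives $b_y(\xi)-b_y(\xi')=|y|\,d(\xi,\xi')$. Therefore
\[d\{J(f),J(f')\}=\sup_{b\in E,\,\norm b\le1}\big[b\{J(f)\}-b\{J(f')\}\big]=\norm{b_f-b_{f'}}.\]
The map $J(f)\mapsto-b_f$ is a well-defined isometry of $Z$ onto $E$, and doubling makes $E$ finite-dimensional. It sends $\lambda(y)=J(y)$ to $-b_y$, which proves both formulas.
\end{proof}

We use the following metric version of Reifenberg's theorem \citep[Theorem~A.1.1]{cheeger1997}. For each $k$, there is $\eta_k>0$ with this property. Let $x$ be a point of a complete metric space and let $s>0$. If every ball $B(x',t)$ with $d(x,x')+t\le s$ is within Gromov--Hausdorff distance $\eta_kt$ of a ball of radius $t$ in $\R^k$, then a neighborhood of $x$ is homeomorphic to an open subset of $\R^k$.

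\begin{proof}[Proof of Theorem~\ref{thm:first}]
In part (i), Lemma~\ref{lem:blowup} applies to all sequences $x_j,t_j$. Arguing by contradiction, for every $\eta>0$ there is $t_0$ such that each rescaled ball $(B(x,t),d/t)$ with $x\in B(o,R/4)$ and $t\le t_0$ is within Gromov--Hausdorff distance $\eta$ of a Euclidean unit ball. The dimension of that ball is at most $\log_2N_0$. These finitely many unit balls are pairwise nonisometric, so for small $\eta$ the dimension is determined by $(x,t)$. In a geodesic space, the rescaled ball varies continuously over the connected set $B(o,R/4)\times(0,t_0]$. The dimension is therefore a constant $k$. Reifenberg's theorem shows that $\{x:d(o,x)<R/4\}$ is a topological $k$-manifold, and all tangent cones there are $\R^k$.

For part (ii), suppose that $\eta_j=\rho_R(r_j)/r_j\to0$ along some $r_j\to0$. Put $t_j=r_j(\eta_j+1/j)^{1/2}$. For fixed $\Lambda$ and large $j$, monotonicity gives $\rho_R(\Lambda t_j)\le\rho_R(r_j)=o(t_j)$. Lemma~\ref{lem:blowup} with $x_j=o$ then produces a Euclidean tangent cone at $o$.
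\end{proof}

\section{Convergence of the correction and Riemannian structure}\label{app:calculus}
\subsection{Sufficiency of regularity}
This direction is the usual expansion of the mean equation \citep{bhattacharya2005,zhou2026}.

\begin{lemma}\label{lem:sufficient}
If $\M$ is $0$-regular at $o$, condition (i) of Theorem~\ref{thm:calculus} holds. If it is $\alpha$-regular with $\alpha>0$, condition (iii) of Theorem~\ref{thm:rates} holds.
\end{lemma}
\begin{proof}
In the chart, $D^2\ell_u(u)=g(u)$. By joint continuity, there is a convex coordinate neighborhood $U'$ of $o$ on which $D^2\ell_y$ is uniformly positive definite and bounded for $y\in U'$. Choose $R$ with $B(o,2R)\subset U'$. The mean of a law $P$ on $B$ is then the unique critical point of $F_P$ in $U'$, and strong convexity gives $|m(P)-m(\widetilde P)|\le Cr$, where $r=\norm{P-\widetilde P}$. Put $\widetilde m=m(\widetilde P)$ and $H=D^2F_{\widetilde P}(\widetilde m)$. Expanding $DF_P\{m(P)\}=0$ about $\widetilde m$ gives
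\begin{equation}\label{eq:meanexp}m(P)-\widetilde m=-H^{-1}\int D\ell_y(\widetilde m)\,dP(y)+O(r^{1+\alpha}).\end{equation}
For $\alpha=0$, the remainder is uniformly $o(r)$. Hence $\T_z(P)-\T_z(\widetilde P)=\int I_z\,dP$ up to a remainder of the same order, where
\[I_z(y)=-D(\ell_z-\ell_o)(\widetilde m)^\top H^{-1}D\ell_y(\widetilde m),\qquad\int I_z\,d\widetilde P=0.\]
Applying this to the contaminated law gives $q_z^\varepsilon(y;\widetilde P)=I_z(y)+O(\varepsilon^\alpha)$, with a uniform $o(1)$ remainder when $\alpha=0$. Both claims follow.
\end{proof}

\subsection{The influence kernel and the gain of a derivative}\label{app:kernel}
This subsection applies both under condition (i) of Theorem~\ref{thm:calculus}, with $y,z\in B$, and locally in $\mathcal U$ under the hypotheses of Theorem~\ref{thm:hidden}, with $y,z\in\M$. Extend $m$ to nonzero finite measures by normalization, and put
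\[V(\mu)=\min_uF_\mu(u),\qquad S_z(\mu)=\ell_z\{m(\mu)\}.\]
The function $V$ is concave, and minimality gives
\begin{equation}\label{eq:danskin}\int S_y(\mu')\,d(\mu'-\mu)(y)\le V(\mu')-V(\mu)\le\int S_y(\mu)\,d(\mu'-\mu)(y).\end{equation}
By continuity of $m$, the contamination quotients of $V$ converge uniformly. For a probability law,
\begin{equation}\label{eq:unanchor}S_z(P)=\T_z(P)+V(P)-\int\T_y(P)\,dP(y),\end{equation}
so the contamination quotients of $S_z$ also converge uniformly. Consequently, the \emph{influence kernel}
\[K_\mu(y,z)=-\lim_{t\downarrow0}\{S_z(\mu+t\delta_y)-S_z(\mu)\}/t\]
exists and, as a locally uniform limit of continuous functions, is jointly continuous in $(\mu,y,z)$.

For $w_i\ge0$, the function $w\mapsto S_z(\mu+\sum_iw_i\delta_{y_i})$ is continuous and has continuous right partial derivatives, so it is $C^1$. By~\eqref{eq:danskin}, $w\mapsto V(\mu+\sum_iw_i\delta_{y_i})$ is then $C^2$, with Hessian entries $-K(y_i,y_j)$. Thus $K_\mu$ is symmetric and positive semidefinite. Along a segment $\mu_s=\mu+s(\mu'-\mu)$ in the domain,
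\begin{equation}\label{eq:integral}S_z(\mu')-S_z(\mu)=-\int_0^1\!\!\int K_{\mu_s}(y,z)\,d(\mu'-\mu)(y)\,ds.\end{equation}
This holds for finitely supported measures by the chain rule, and in general by weak approximation.

The next lemma is a form of the Legendre duality between weights and gradients.

\begin{lemma}\label{lem:gain}
Let $\mu$ have atoms at $y_1,\ldots,y_k$, with $\{K_\mu(y_i,y_j)\}$ nonsingular, and put $\varphi=(\ell_{y_1},\ldots,\ell_{y_k})$. Suppose that the means of all measures near $\mu$ lie in a set $N$ that $\varphi$ maps homeomorphically onto an open subset of $\R^k$. Suppose also that, in these coordinates, $D\ell_z(u)$ exists and is jointly continuous. Then, on a neighborhood of $m(\mu)$ in $N$ that does not depend on $z$, the following hold.
\begin{enumerate}
\item[(a)] The Hessian $D^2\ell_z(u)$ exists and is jointly continuous, and $D^2F_\mu$ is positive definite.
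\item[(b)] The functions $\ell_z$ are bounded in $C^{2,\alpha}$ if, for all $z$ and all laws $P,Q$ near the normalization of $\mu$,
\begin{equation}\label{eq:Ssecond}|S_z(P)+S_z(Q)-2S_z\{(P+Q)/2\}|\le C\norm{P-Q}^{1+\alpha}.\end{equation}
\item[(c)] Each $\ell_z$ is $C^\infty$ if $\mu$ has finite support and every $S_z$ is $C^\infty$ in the positive weights of finitely supported laws.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w$ in a small ball about $0\in\R^k$ and a small fixed $\tau>0$, define
\[G(w)=\varphi\Big\{m\Big(\mu+\sum_iw_i\delta_{y_i}\Big)\Big\},\qquad G_z(w)=\varphi\Big\{m\Big(\mu+\tau\delta_z+\sum_iw_i\delta_{y_i}\Big)\Big\}.\]
The atoms of $\mu$ allow $w_i$ to be negative. These maps are $C^1$, with Jacobian $-\{K(y_i,y_j)\}$ evaluated at the corresponding measure. As $\tau\downarrow0$, $G_z\to G$ in $C^1$, uniformly in $z$. For small $\tau$, the inverse function theorem therefore gives inverses $w(\cdot)$ and $w_z(\cdot)$ on a common ball about $\varphi\{m(\mu)\}$, with derivatives jointly continuous in the point and $z$.

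Identify $N$ with its image under $\varphi$, so that $\ell_{y_i}$ is the $i$th coordinate. A point $u$ of the common ball is the mean of both measures, at weights $w(u)$ and $w_z(u)$ respectively. The two first-order conditions are
\[DF_\mu(u)+w(u)=0,\qquad DF_\mu(u)+\tau D\ell_z(u)+w_z(u)=0.\]
Subtracting gives
\begin{equation}\label{eq:legendre}D\ell_z=(w-w_z)/\tau.\end{equation}
This proves (a), since $D^2F_\mu=-Dw$ is the inverse of a positive definite matrix $\{K(y_i,y_j)\}$. After a smooth change of $w$ that does not depend on $z$, the normalized measures defining $G_z$ are affine in the parameter, and similarly for $G$. Under~\eqref{eq:Ssecond}, Lemma~\ref{lem:second} thus bounds $G$ and $G_z$ in $C^{1,\alpha}$ on a fixed ball. Their Jacobians are uniformly invertible, so the inverses are bounded in $C^{1,\alpha}$, and~\eqref{eq:legendre} gives (b). Under the hypothesis of (c), all these maps are $C^\infty$.
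\end{proof}

\subsection{Construction of the manifold}
We use distance functions as coordinates, as in \citet{berestovskii1993}, with the influence kernel taking the place of curvature comparison.

\begin{proof}[Proof of Theorem~\ref{thm:calculus}]
Lemma~\ref{lem:sufficient} shows that (ii) implies (i). Assume (i).

\emph{Step 1: inner products.} For $u\in B(o,R/2)$, write $K_u=K_{\delta_u}$. Since this kernel is continuous and positive semidefinite, there are a Hilbert space $\mathcal H_u$ and a continuous map $L_u:B\to\mathcal H_u$ whose image spans a dense subspace, with $K_u(y,z)=\ip{L_uy}{L_uz}$. By~\eqref{eq:twopoint}, $K_u(y,z)$ is minus the derivative of $\ell_z\{\gamma_{u,y}(t)\}$ at $t=0$. Hence $\norm{L_uy}=d(u,y)$, and $L_uv=tL_uy$ whenever $v=\gamma_{u,y}(t)\in B$. Every $v\in B$ has this form with $y\in\partial B$ and $t\le2d(u,v)/R$. Uniform convergence of the quotients therefore gives
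\begin{equation}\label{eq:variation}\ell_z(v)-\ell_z(u)=-\ip{L_uv}{L_uz}+o\{d(u,v)\},\end{equation}
uniformly in $u\in B(o,R/2)$ and $z\in B$.

\emph{Step 2: finite and constant dimension.} The set $\Sigma_u=\{L_uy/d(u,y):y\in\partial B\}$ is a compact set of unit vectors. The closed cone $\mathcal C_u=[0,\infty)\Sigma_u$ contains every $L_uv$. If $y'$ lies beyond $u$ from $y$, then $K_u(y',y)=-d(u,y')d(u,y)$. Equality in the Cauchy--Schwarz inequality shows that $\mathcal C_u=-\mathcal C_u$.

To see that $\mathcal C_u$ is closed under addition, let $\xi=aL_uy+a'L_uy'$ with $a,a'\ge0$ and $y,y'\in\partial B$, and put $v_t=m(\delta_u+ta\delta_y+ta'\delta_{y'})$. Equations~\eqref{eq:integral} and~\eqref{eq:variation} give
\[\ip{L_uv_t}{L_uz}=t\ip\xi{L_uz}+o(t)+o\{d(u,v_t)\},\]
uniformly in $z$. Taking $z$ beyond $v_t$ from $u$ shows that $d(u,v_t)=O(t)$. The vectors $L_uv_t/t$ thus have a limit point in $\mathcal C_u$, and the display identifies it as $\xi$. It follows that $\mathcal C_u=\mathcal H_u$. The unit sphere of $\mathcal H_u$ is the compact set $\Sigma_u$, so its dimension is finite.

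The condition $\dim\mathcal H_u\ge p$ is open in $u$, since it says that some $p\times p$ Gram matrix is nonsingular. It is also closed, since it says that the compact set $\partial B$ contains $p$ points with orthogonal images under $L_u$. Hence the dimension is a constant $k$ on the connected set $B(o,R/2)$.

\emph{Step 3: coordinates.} Choose $y_1,\ldots,y_k\in\partial B$ with orthogonal images under $L_o$. Put $\varphi=(\ell_{y_1},\ldots,\ell_{y_k})$ and $\Gamma(u)=\{K_u(y_i,y_j)\}$. For $u$ near $o$, the vectors $L_uy_i$ form a basis of $\mathcal H_u$, and $g(u)=\Gamma(u)^{-1}$ is continuous and positive definite. Equation~\eqref{eq:variation} gives
\begin{equation}\label{eq:metric}|\varphi(v)-\varphi(u)|_{g(u)}=\{1+o(1)\}\,d(u,v)\end{equation}
uniformly as $d(u,v)\to0$. Thus $\varphi$ is bi-Lipschitz near $o$.

Let $y_i'$ lie beyond $o$ from $y_i$, and put $\mu=\delta_o+\varepsilon\sum_i(\delta_{y_i}+\delta_{y_i'})$. Its mean is $o$, because $o$ is the midpoint of every pair. For small $\varepsilon$, the matrix $\{K_\mu(y_i,y_j)\}$ is nonsingular by continuity. The inverse function theorem, applied to $w\mapsto\varphi\{m(\mu+\sum_iw_i\delta_{y_i})\}$, shows that the image under $\varphi$ of a neighborhood of $o$ contains a neighborhood of $\varphi(o)$. Hence $\varphi$ is a chart on some open set $N\ni o$. By~\eqref{eq:metric}, lengths of curves in $N$ are given by $g$.

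\emph{Step 4: regularity.} In this chart,~\eqref{eq:variation} says that $\ell_z$ is differentiable, with the jointly continuous derivative
\begin{equation}\label{eq:gradient}D\ell_z(u)=g(u)\{K_u(y_i,z)\}_{i=1}^k,\qquad D\ell_z^\top\,\Gamma\,D\ell_z=2\ell_z.\end{equation}
Lemma~\ref{lem:gain}(a) now gives jointly continuous second derivatives, for all $z\in B$. By Step 2, $D\ell_z(o)$ takes every direction as $z$ ranges over $\partial B$. Choose points $z$ giving the directions $e_i$ and $e_i+e_j$, $i<j$. The second identity in~\eqref{eq:gradient} for these points is a linear system for the symmetric matrix $\Gamma$ that is invertible near $o$. Therefore $g$ is as smooth as the gradients $D\ell_z$. In particular, it is $C^1$, which proves (ii).

If the losses $\T_z$ are $C^\infty$ in positive weights, so are $V$ and $S_z$, by~\eqref{eq:danskin} and~\eqref{eq:unanchor}. After reducing $R$ if necessary, Lemma~\ref{lem:gain}(c) and Step 4 make $g$ a $C^\infty$ metric. Conversely, the squared distance of a $C^\infty$ metric is smooth near $(o,o)$. The implicit function theorem, applied to the mean equation in the proof of Lemma~\ref{lem:sufficient}, then makes the losses smooth in the weights.
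\end{proof}

\section{The order of the nuisance error}\label{app:rates}
In the next three lemmas, Assumptions~\ref{ass:extend} and~\ref{ass:doubling} hold, $\rho_R(r)\le Cr^{1+\alpha}$ for some $0<\alpha\le1$, and laws on $B$ have unique means. The aim is to verify condition (i) of Theorem~\ref{thm:calculus}.

\begin{lemma}\label{lem:speed}
There is $h_0>0$ with the following property. Let $P_s=(1-s)P_0+sP_1$ be laws on $B$ whose means $u_s$ lie in $B(o,R/2)$, and suppose that $h=\norm{P_1-P_0}+d(u_0,u_1)\le h_0$. Then
\begin{equation}\label{eq:speed}\big|d(u_s,u_{s'})-|s-s'|\,d(u_0,u_1)\big|\le Ch^{1+\alpha}|s-s'|,\qquad s,s'\in[0,1].\end{equation}
Moreover, $d\{m(P),m(Q)\}\le C\norm{P-Q}$ for all laws $P,Q$ on $B$ with $m(P)\in B(o,R/3)$.
\end{lemma}
\begin{proof}
For $I=[s,s']$, let $\sigma(I)=d(u_s,u_{s'})/|I|$. If $I'$ is either half of $I$,~\eqref{eq:mid} gives
\begin{equation}\label{eq:halving}|\sigma(I')-\sigma(I)|\le C|I|^\alpha\{\norm{P_1-P_0}+\sigma(I)\}^{1+\alpha}.\end{equation}
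For small $h_0$, induction on the level shows that the expression in braces is at most $2h$ for every dyadic interval, and that $\sigma(I)=d(u_0,u_1)+O(h^{1+\alpha})$ for these intervals. The length of a continuous curve is the limit of its inscribed polygonal lengths. Hence the length of $u$ over any interval $I$ is $|I|\{d(u_0,u_1)+O(h^{1+\alpha})\}$, and in particular $\sigma(I)\le2h$. Repeatedly bisecting an arbitrary $I$ and using~\eqref{eq:halving} shows that the same length is $|I|\{\sigma(I)+O(h^{1+\alpha})\}$. This proves~\eqref{eq:speed}.

For the last claim, it suffices to treat small $r=\norm{P-Q}/2$. There are laws $P_*,P',Q'$ on $B$ with $P=(1-r)P_*+rP'$ and $Q=(1-r)P_*+rQ'$. By uniform continuity of $m$, there is a fixed $s_0>0$ such that, for $r\le s_0$, the first claim applies to the segment from $P_*$ to $(1-s_0)P_*+s_0P'$, and likewise for $Q'$. Thus both $m(P)$ and $m(Q)$ are within $Cr$ of $m(P_*)$.
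\end{proof}

\begin{lemma}\label{lem:chart}
For every $x\in B(o,R/5)$ and $\eta>0$, there is a $(1+\eta)$-bi-Lipschitz map $\chi$ of a neighborhood of $x$ onto an open subset of $\R^k$ such that, for $u,v$ near $x$,
\begin{equation}\label{eq:chartmid}\big|\chi\{\gamma_{u,v}(1/2)\}-\{\chi(u)+\chi(v)\}/2\big|\le C\,d(u,v)^{1+\alpha}.\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:blowup} with $x_j=x$ and any $t_j\to0$; its limit is $\R^k$, with $k$ as in the proof of Theorem~\ref{thm:first}. By extending geodesics, choose $y_j^i,\bar y_j^i\in B$ at distance $R/2$ from $x$, with midpoint $x$, such that $\lambda(y^i)=(R/2)e_i$. For $|w|\le2$ and large $j$, put
\[f_j(w)=m\Big[\delta_x+t_j\sum_{i=1}^k\big\{(2+w_i)\delta_{y_j^i}+2\delta_{\bar y_j^i}-(4+w_i)\delta_x\big\}\Big].\]
Then $f_j(0)=x$. By~\eqref{eq:linear}, $d\{f_j(w),f_j(w')\}/t_j\to(R/2)|w-w'|$ along the ultrafilter. The convergence is uniform, because Lemma~\ref{lem:speed} makes $f_j$ Lipschitz with constant $Ct_j$. Any two points of the open unit ball lie on a chord of $\{|w|\le2\}$ of length at least two. Applying~\eqref{eq:speed} to this chord, with $h=O(t_j)$, shows that
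\[\frac{d\{f_j(w),f_j(w')\}}{t_j(R/2)|w-w'|}\to1\]
along the ultrafilter, uniformly over distinct $w,w'$ in the open unit ball. Fix a large $j$ for which this ratio is between $(1+\eta)^{-1}$ and $1+\eta$. Since $\M$ is a $k$-manifold near $x$, invariance of domain shows that the image of the open unit ball is a neighborhood of $x$. Take $\chi=t_j(R/2)f_j^{-1}$. The laws defining $f_j$ are affine in $w$, and their total variation distances are bounded by a multiple of the distances between their means. Hence~\eqref{eq:mid} gives~\eqref{eq:chartmid}.
\end{proof}

\begin{lemma}\label{lem:converge}
Condition (i) of Theorem~\ref{thm:calculus} holds with radius $R/10$.
\end{lemma}
\begin{proof}
Let $P$ be a law on $B(o,R/10)$, so that $u=m(P)\in B(o,R/5)$. For $y,z\in B$, put $u_t=m\{(1-t)P+t\delta_y\}$ and $v_t=\gamma_{u,z}(t)$. Both curves consist of means along segments of laws, and both are uniformly Lipschitz for small $t$ by Lemma~\ref{lem:speed}. We claim that
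\begin{equation}\label{eq:cosine}\frac{\ell_z(u_t)-\ell_z(u)}t=-\frac{d^2(u,u_t)+d^2(u,v_t)-d^2(u_t,v_t)}{2t^2}+o(1)\end{equation}
as $t\downarrow0$, uniformly in $P,y,z$. Indeed, along any sequence of such data with $t_j\to0$, Lemma~\ref{lem:blowup} shows that both fractions, with the displayed signs, have the ultralimit $-\ip{\lambda(z)}{[u_{t_j}]}$.

Fix $\eta>0$, and cover $B(o,R/5)$ by finitely many of the neighborhoods in Lemma~\ref{lem:chart}. For a fixed $s_0>0$, both curves remain in one of these neighborhoods for $0\le t\le s_0$. By~\eqref{eq:mid} and~\eqref{eq:chartmid}, the curves $\chi(u_t)$ and $\chi(v_t)$ satisfy the hypothesis of Lemma~\ref{lem:second} with a uniform constant. Their difference quotients at zero therefore converge uniformly to bounded vectors $a$ and $b$. Since $\chi$ is $(1+\eta)$-bi-Lipschitz, the right side of~\eqref{eq:cosine} is within $C\eta+o(1)$ of $-\ip ab$, where $C$ does not depend on $\eta$. Thus the left side is uniformly Cauchy as $t\downarrow0$. Subtracting the case $z=o$ proves the lemma.
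\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{(i) implies (ii).} By Lemmas~\ref{lem:mid} and~\ref{lem:converge}, the construction in the proof of Theorem~\ref{thm:calculus} applies on $B'=B(o,R/10)$. It gives a chart $\varphi$ in which $g$ is $C^1$ and the functions $\ell_z$, $z\in B'$, are bounded in $C^2$ near $o$. Every short geodesic near $o$ extends to a point $y\in\partial B'$. By~\eqref{eq:variation} and~\eqref{eq:gradient}, when parametrized by arc length it is an integral curve of $-\Gamma D\ell_y/(2\ell_y)^{1/2}$. These vector fields are uniformly bounded in $C^1$ near $o$, so the geodesics have uniformly bounded second derivatives in the chart. Therefore
\[|\ell_z(u)+\ell_z(v)-2\ell_z\{\gamma_{u,v}(1/2)\}|\le C\,d^2(u,v)\]
for $u,v$ near $o$ and $z\in B'$. Combining this with~\eqref{eq:mid} and the Lipschitz bound of Lemma~\ref{lem:speed} gives~\eqref{eq:Ssecond} for laws on $B'$ with means near $o$. Lemma~\ref{lem:gain}(b) bounds the functions $\ell_z$ in $C^{2,\alpha}$, and the linear system from~\eqref{eq:gradient} makes $g$ a $C^{1,\alpha}$ metric.

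\emph{(ii) implies (iii).} This is Lemma~\ref{lem:sufficient}.

\emph{(iii) implies (i).} Consider true and fitted laws on $B(o,R/4)$, whose means lie in $B(o,R/2)$. Place two distinct means $u,v$ on a geodesic with endpoints $y,y'\in\partial B$. Computing along this geodesic gives
\[|\{\ell_y(u)-\ell_y(v)\}-\{\ell_{y'}(u)-\ell_{y'}(v)\}|=d(u,v)\,d(y,y')\ge R\,d(u,v).\]
Hence the anchored losses at $u$ and $v$ differ by at least $R\,d(u,v)/2$ for one of the candidates $y,y'$. Define
\[D_z=\int_0^1\big[\T_z\{P_1(\cdot\mid x)\}-\T_z\{P_0(\cdot\mid x)\}\big]\,dx.\]
Under $H_0$, every $D_z$ is zero. Under $H_1(\delta)$, $\max_{z\in\mathcal Z}|D_z|\ge R\delta/4$, where $\mathcal Z$ is a sufficiently fine finite net of $B$ depending only on $\delta$.

For $r\le1$, take $\varepsilon^\alpha=r^{1+\alpha}$, and let $\widehat D_z$ be the sample average of $\psi^\varepsilon_{z,1}-\psi^\varepsilon_{z,0}$. By~\eqref{eq:biasbound}, its bias for $D_z$ is at most $4Cr^{1+\alpha}$. The summands are uniformly bounded for fixed $r$, so $\max_{z\in\mathcal Z}|\widehat D_z-\mathrm E\widehat D_z|\to0$ in probability, uniformly over true and fitted laws. The test that rejects when $\max_{z\in\mathcal Z}|\widehat D_z|>R\delta/8$ thus satisfies~\eqref{eq:detect} whenever $R\delta>32Cr^{1+\alpha}$. Hence $\rho_{R/4}(r)\le32Cr^{1+\alpha}/R$.
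\end{proof}

\section{Flatness}\label{app:flat}
\begin{proof}[Proof of Theorem~\ref{thm:flat}]
If $o$ has a Euclidean neighborhood, then for small $R$ the mean is the ordinary mean and $\T_z$ is affine in the law. The bias~\eqref{eq:bias} vanishes, and the preceding test detects every $\delta>0$.

By Theorem~\ref{thm:rates} with $\alpha=1$, the remaining claims follow from this statement: if $\M$ is $1$-regular at $o$ and $\liminf_{r\downarrow0}\rho_R(r)/r^2=0$, then $o$ has a Euclidean neighborhood. Reduce $R$ so that the proof of Lemma~\ref{lem:sufficient} applies, and fix $x$ with $d(o,x)<R$. For $y\in B$, put
\[v_y=-g(x)^{-1}D\ell_y(x),\qquad A_y=\Hess\ell_y(x)-g(x),\]
where $\Hess$ is the covariant Hessian. By~\eqref{eq:meanexp}, $v_y$ is the initial velocity of $\gamma_{x,y}$. Since $D\ell_y(y)=0$, joint continuity of the second derivatives gives $v_y=y-x+o(|y-x|)$ as $y\to x$. The directions of the vectors $v_y$ are therefore dense, and their nonnegative combinations fill $\R^k$.

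Let $P$ be a law on $B$ with $\int v_y\,dP(y)=0$, so that $m(P)=x$, and let $y\in B$. The laws $(1-r)\delta_x+rP$ and $\delta_x$ have the same mean. Repeat the random-partition argument in Lemma~\ref{lem:mid}, using this pair of arms on one type of interval and the law $(1-r)\delta_x+r\delta_y$ in both arms on the other. The averaged laws are
\[Q_r=(1-r/2)\delta_x+(r/2)\delta_y,\qquad P_r=Q_r+(r/2)(P-\delta_x),\]
and the argument gives $d\{m(P_r),m(Q_r)\}\le\rho_R(r)$. At $u_r=m(Q_r)=x+(r/2)v_y+o(r)$,
\[DF_{P_r}(u_r)=\frac r2\,D(F_P-\ell_x)(u_r)=\frac{r^2}4\Big(\int A_z\,dP(z)\Big)v_y+o(r^2).\]
Here we used that coordinate and covariant Hessians agree at a critical point. The left side is at most $C\rho_R(r)$ in norm. Letting $r\downarrow0$ along a suitable sequence and then varying $y$, we conclude that $\int A_z\,dP(z)=0$.

Thus every linear relation among the $v_y$ with nonnegative coefficients also holds among the $A_y$. The same is true for a signed relation $\sum_ia_iv_{y_i}=0$. Indeed, $-\sum_iv_{y_i}$ is a nonnegative combination of vectors $v_y$, which gives a nonnegative relation involving every $y_i$; adding a large multiple of it makes all coefficients nonnegative. Hence $A_y=\mathcal A(v_y,\cdot,\cdot)$ for a trilinear form $\mathcal A$ that is symmetric in its last two arguments. Differentiating $|\nabla\ell_y|_g^2=2\ell_y$ gives $A_y(v_y,\cdot)=0$. By density of the directions, $\mathcal A$ is antisymmetric in its first two arguments. These two symmetries give $\mathcal A(a,b,c)=-\mathcal A(b,c,a)$, and three applications of this identity show that $\mathcal A=0$.

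We have shown that $\Hess\ell_y=g$ near $o$ for every $y\in B$. The functions $\ell_y-\ell_o$ therefore have parallel gradients. Choose $k$ of them whose gradients are independent at $o$. Their Gram matrix is constant, so they form coordinates in which $g$ is constant. A smaller neighborhood of $o$ is then isometric to an open subset of $\R^k$.
\end{proof}

\section{Restricted models}\label{app:hidden}
\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Section~\ref{app:kernel} gives a continuous positive semidefinite kernel $K_P$ on $\mathcal U$. If a $p\times p$ matrix $\{K_P(y_i,y_j)\}$ is nonsingular, the map $w\mapsto\{S_{y_j}(P+\sum_iw_i\delta_{y_i})\}_j$ is injective on a small cube $[0,\eta]^p$. The corresponding means then embed this cube in $\M$. The rank of $K_P$ is therefore at most the covering dimension of $\M$. Being bounded, integer-valued, and lower semicontinuous, the rank is locally constant on a dense open subset of $\mathcal U$. Fix a law $P$ with full support in this subset; such laws are dense in $\mathcal U$. Let $k$ be its rank. If $k=0$,~\eqref{eq:integral} shows that the mean is locally constant, and we take $N$ to be a point.

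Otherwise, choose $y_1,\ldots,y_k$ with nonsingular Gram matrix, and put $\varphi=(\ell_{y_1},\ldots,\ell_{y_k})$ and $\Phi(\mu)=\varphi\{m(\mu)\}$. Choose continuous functions $h_i\ge0$ with $\int h_i\,dP=1$, supported so close to $y_i$ that the matrix $\{\int K_P(y,y_j)h_i(y)\,dP(y)\}$ is nonsingular. Write $Q^w=(1+\sum_iw_ih_i)Q$. By~\eqref{eq:integral}, $\Phi(Q^w)$ has a derivative in $w$ that is jointly continuous in $(Q,w)$ and invertible at $(P,0)$. The implicit function theorem gives an open ball $\Omega$ about $\Phi(P)$, a convex neighborhood $\mathcal W$ of $P$ with $\Phi(\mathcal W)\subset\Omega$, and a unique small solution $w(Q,a)$ of
\[\Phi(Q^w)=a,\qquad Q\in\mathcal W,\ a\in\Omega.\]
This solution is $C^1$ in $a$ and along segments in $Q$, and $w\{Q,\Phi(Q)\}=0$.

If the neighborhoods are small, the kernel has rank $k$ at all these measures, and each $K(\cdot,z)$ is a linear combination of the functions $K(\cdot,y_i)$. Fix $Q$ and $a$, and put $Q_s=P+s(Q-P)$. Along the path $s\mapsto Q_s^{w(Q_s,a)}$, the vector $\Phi$ is constant. Equation~\eqref{eq:integral} then shows that every $S_z$ has zero derivative along the path, so the mean is constant. Taking $a=\Phi(Q)$ gives
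\[m(Q)=f\{\Phi(Q)\},\qquad\text{where }f(a)=m(P^{w(P,a)}).\]
Thus the means of all laws in $\mathcal W$ lie in $N=f(\Omega)$. Since $f$ is continuous and $\varphi\circ f$ is the identity, $\varphi$ maps $N$ homeomorphically onto $\Omega$. By~\eqref{eq:integral}, the derivative of $\ell_z\{f(a)\}=S_z(P^{w(P,a)})$ in $a$ is jointly continuous.

For every sufficiently small $\varepsilon>0$, Lemma~\ref{lem:gain}(a) applies to $\mu=P+\varepsilon\sum_i\delta_{y_i}$. After shrinking $N$, it gives the asserted second derivatives and a positive definite Hessian of $F_\mu$. By continuity, the conclusion of the theorem holds on a neighborhood of the normalization of $\mu$. These laws converge to $P$ as $\varepsilon\downarrow0$, so the union of all such neighborhoods is dense and open in $\mathcal U$.
\end{proof}

\end{document}
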